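# Lower bounds on the errors of Expectation-Propagation in exponential families

Claude

*Autonomous unpublished manuscript*

## Abstract

Dehaene and Barthelmé showed that, for smooth strongly log-concave sites, Expectation Propagation (EP) finds the posterior mean with error $O(n^{-2})$. We determine on which models this rate can be improved, for smooth likelihoods of exponential-family form in any fixed dimension. The $n^{-2}$ term of the error is proportional to the natural gradient of Mardia's skewness, so the rate is attained on an open set of data unless the skewness is constant. If the skewness is a nonzero constant, the error is $O(n^{-3})$, and this rate is attained for almost every Gaussian prior. Hence only Gaussian models beat $n^{-3}$ for all data and all Gaussian priors.

Under a flat prior, the EP mean is exact on affinely homogeneous models, such as Gamma and Wishart. In dimensions one and two, every other model has error at least of order $n^{-2}$ and $n^{-3}$ respectively, for suitable data and a suitable grouping of the data into sites. A non-homogeneous example shows that the second exponent is sharp.

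## Introduction

Expectation Propagation (EP, [1]) approximates a posterior by a Gaussian. Dehaene and Barthelmé [2] proved that, with $n$ smooth strongly log-concave sites in dimension one, its mean and variance are both within $O(n^{-2})$ of the truth. They used a Gamma posterior to show that the mode only achieves $n^{-1}$, but gave no lower bound for EP. A single bad example would leave open the possibility that EP is much more accurate on the models one actually uses. In this article we prove lower bounds for every non-Gaussian model in a large class, and identify the models on which $n^{-2}$ can be beaten. In dimension one the only exception is the Gamma model, whose flat-prior mean EP computes exactly.

The closest earlier results are upper bounds and perturbative corrections. EP is asymptotically exact [3]. Katsevich and Rigollet [4] obtained the rates of [2] for Gaussian variational inference, using a Hermite decomposition which we borrow. They also identify a leading error term, but it vanishes on the mean and covariance. Opper, Paquet and Winther [5] expand the error of EP in the cumulants of its hybrids, and our $n^{-2}$ term can be viewed as a rigorous large-$n$ evaluation of their first correction. Variational inference is known to recover the mean of symmetric targets [6, 7], and Stein-type identities for it have been derived from group actions [8]. To our knowledge, the model-by-model lower bounds for EP, the $n^{-3}$ barrier and the converse results below are new.

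Section 1 introduces the models and the EP approximation. Section 2 gives the results and the short proofs. The longer proofs are in the Supplement.

## 1 Background

### 1.1 Models

A *model* is a $C^\infty$ function $\phi$ on an open convex set $\Omega\subset\mathbb R^d$, with positive definite Hessian $H(x)$, which tends to $+\infty$ at every finite boundary point of $\Omega$. A datapoint $t\in\mathbb R^d$ contributes the likelihood $\exp(t\cdot x-\phi(x))$ on $\Omega$, and zero outside.

Every minimal regular exponential family gives a model, but we do not require $\phi$ to be a log-partition function. The model is *Gaussian* if $\phi$ is quadratic. Two models are *equivalent* if they differ by an affine change of variable and the addition of an affine function.

We observe $n$ datapoints whose average is $\bar t=\nabla\phi(x^\star)$ for some $x^\star\in\Omega$. With a Gaussian prior of fixed precision $P\succeq0$, the target is
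$$
p(x)\propto \exp\left(-nU(x)-\tfrac12x^TPx\right),\qquad U(x)=\phi(x)-\phi(x^\star)-\bar t\cdot(x-x^\star)\ge 0 .
$$
The case $P=0$ is the flat prior.

### 1.2 The EP approximation

A *grouping* divides the data into blocks of sizes $w_i\le n/2$, and each block is one site. *Standard EP* has all $w_i=1$. Larger blocks are used in distributed inference [9]. EP treats linear terms in the exponent exactly, so we may take the sites to be $f_i=e^{-w_iU}$.

A *fixed-point* is a family of quadratic polynomials $Q_i$ such that:

- $q\propto\exp(-\frac12x^TPx-\sum_iQ_i)$ is a nondegenerate Gaussian;
- each cavity $qe^{Q_i}$ is log-concave, though possibly improper;
- each hybrid $h_i\propto qe^{Q_i}f_i$ is integrable, with the same mean and covariance as $q$.

On a Gaussian model, $q=p$.

### 1.3 Notation

We write $\mu,\Sigma$ for the mean and covariance of $p$, and $\mu_{EP},\Sigma_{EP}$ for those of $q$. Expectation under $h_i$ is $E_i$. A grouping enters our formulas through
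$$
\alpha_i=w_i/n,\qquad s_k=\sum_i\alpha_i^k .
$$
We always have $s_2\le 1/2$, and standard EP has $s_k=n^{1-k}$.

At $x\in\Omega$, choose a basis $(e_a)$ orthonormal for $H(x)$. Let $T_{abc}$, $S_{abcf}$ and $\phi_{abcfg}$ be the third, fourth and fifth derivatives of $\phi$ in that basis. Summing over repeated indices, set
$$
R_{ab}=T_{ajk}T_{bjk},\qquad \kappa=T_{abc}T_{abc},\qquad M=R_{ab}\,e_ae_b^T .
$$
In an exponential family, $\kappa(x)$ is Mardia's skewness [10] of the sufficient statistic. We also need
$$
\begin{aligned}
I_1&=\tfrac1{12}T_{abc}\phi_{abcjj}+\tfrac1{48}S_{abcf}S_{abcf}-\tfrac18S_{abjj}R_{ab}, & I_2&=\tfrac1{16}R_{ab}R_{ab},\\
I_3&=-\tfrac18T_{abk}T_{cfk}S_{abcf}, & I_4&=\tfrac1{24}T_{aij}T_{bjk}T_{akl}T_{bli}.
\end{aligned}
$$
The quantities $\kappa$, $M$ and $I_j$ do not depend on the basis.

All $O(\cdot)$ terms may depend on $\phi$ and $P$. They are uniform over groupings and over $x^\star$ in compact subsets of $\Omega$. An error *attains order* $n^{-k}$ if there are $c>0$ and a nonempty open set of $x^\star$ on which its norm is at least $cn^{-k}$ for all large $n$.

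## 2 Results

### 2.1 The error of the mean is a gradient

We show in the Supplement that $\mu$ and $\mu_{EP}$ are both modes of penalized likelihoods, with penalties that do not depend on the data. Expanding the difference between the two penalties gives our first result.

**Theorem 1 (Expansion of the error).** *For every model and prior, and all large $n$, EP has exactly one fixed-point. With all coefficients evaluated at $x^\star$,*
$$
\mu-\mu_{EP}=\frac{1-s_2}{12\,n^2}\,H^{-1}\nabla\kappa+O(n^{-3}),\tag{1}
$$
$$
\Sigma-\Sigma_{EP}=\frac{1-s_2}{2\,n^2}\,M+O(n^{-3}).\tag{2}
$$
*If $\kappa$ is constant on $\Omega$, then*
$$
\mu-\mu_{EP}=n^{-3}H^{-1}\nabla G+O(n^{-4}),\tag{3}
$$
*where*
$$
G=(1-s_2)\left(I_1-\tfrac14\operatorname{tr}(PM)\right)+(1-s_2^2)I_2+(1-s_3)I_3+(1-s_4)I_4 .
$$

Grouping the data helps very little. Even two blocks of size $n/2$ only halve the leading errors in (1) and (2).

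### 2.2 Lower bounds for every non-Gaussian model

By (1), beating $n^{-2}$ for all data forces $\kappa$ to be constant. By (3), beating $n^{-3}$ for all data and priors also forces $M$ to be constant. Let us show that **if $\kappa$ and $M$ are both constant, the model is Gaussian.**

Let $V$ be the range of $M$. Since $\operatorname{tr}(MH)=\kappa$, the restriction of $H$ to $V$ is bounded on $\Omega$. So $\phi$ cannot blow up at a finite point of a line directed along $V$, and $x+V\subset\Omega$ for every $x\in\Omega$.

For $v\in V$, the bounded function $\partial_v^2\phi$ is annihilated by $\operatorname{tr}(M\nabla^2)$. This operator is the Laplacian in suitable coordinates on $x+V$. By Liouville's theorem $\partial_v^2\phi$ is constant there, so $T$ vanishes on $V\times V\times V$.

If $w$ is $H(x)$-orthogonal to $V$, then $|T(w,\cdot,\cdot)|^2=w^THMHw=0$. Hence $T=0$ everywhere, as claimed. This leads to our main theorem.

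**Theorem 2 (The possible rates).** *Let $\phi$ be a non-Gaussian model, in any dimension.*

1. *If $\kappa$ is not constant, the error of the mean attains order $n^{-2}$, for every prior and all groupings.*
2. *If $\kappa$ is constant, the error of the mean is $O(n^{-3})$. For standard EP it attains order $n^{-3}$ whenever $P$ lies outside a proper, possibly empty, affine subspace of the symmetric matrices. For some $P\succ0$ it attains order $n^{-3}$ for all groupings at once.*
3. *In both cases the error of the covariance attains order $n^{-2}$, for every prior and all groupings.*

*Proof.* Parts 1 and 3 follow from (1) and (2), because $1-s_2\geq1/2$ and $M\neq0$ wherever $T\ne0$.

In part 2, the argument above gives a point $x_1$ where $\nabla M\neq0$. For standard EP, $\nabla G(x_1)$ converges to
$$
\nabla(I_1+I_2+I_3+I_4)(x_1)-\tfrac14\nabla\operatorname{tr}(PM)(x_1).
$$
This is a non-constant affine function of $P$. Whenever it is nonzero, (3) gives the lower bound near $x_1$.

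Finally, choose $P_1\succ0$ with $\nabla\operatorname{tr}(P_1M)(x_1)\ne0$, and let $P$ be a large multiple of $P_1$. The term in $P$ then dominates $\nabla G$ near $x_1$, for all groupings. ∎

In dimension one, $\kappa=\phi'''^2/\phi''^3$, and for standard EP eq. (1) reads
$$
\mu-\mu_{EP}=\frac{\phi'''\,\big(2\phi''\phi^{(4)}-3\phi'''^2\big)}{12\,n^2\,\phi''^5}+O(n^{-3}).
$$
Since $\kappa=4\big[(\phi''^{-1/2})'\big]^2$, the skewness is constant exactly when $\phi''^{-1/2}$ is affine. The model is then equivalent to $x^2/2$ or to the Gamma model $-a\log x$.

The Gamma model lives on a half-line. Therefore *every* non-Gaussian model satisfying the hypotheses of [2], for instance $x^2/2+\log\cosh x$, attains the rates proved there for both the mean and the variance.

Part 1 also covers familiar multivariate models. If $\kappa$ is bounded, then $\phi''^{-1/2}$ is Lipschitz along each line, so the curvature decays at most quadratically. In an exponential family on a finite set, it decays exponentially along every line. Multinomial, log-linear and Ising models thus have rate exactly $n^{-2}$.

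### 2.3 The flat prior

The exceptional priors in Theorem 2 do occur. To see this we integrate by parts under each hybrid and sum over sites, as in [2]. For every affine vector field $\xi$, this gives
$$
\sum_iw_iE_i[\xi\cdot\nabla U]+E_q[\xi\cdot Px]=\operatorname{div}\xi .\tag{4}
$$
The same identity holds with all expectations taken under $p$ (section A.1).

Call a model *homogeneous* if, for all $x\in\Omega$ and $v\in\mathbb R^d$, there is an affine vector field $\xi$ with $\xi(x)=v$ such that $\xi\cdot\nabla\phi$ is affine. For example, the Wishart model $-a\log\det X$ is homogeneous, with $\xi(X)=BX+XB^T$.

Take $P=0$ and such a field with $\xi(x^\star)=v$. The function $\xi\cdot\nabla U$ is affine, vanishes at $x^\star$, and has gradient $H(x^\star)v$. Applying (4) to the fixed-point and to $p$ gives
$$
n\,v^TH(x^\star)(\mu_{EP}-x^\star)=\operatorname{div}\xi=n\,v^TH(x^\star)(\mu-x^\star).
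$$
As $v$ is arbitrary, $\mu_{EP}=\mu$. This proves the first part of the following theorem. The second follows from section 2.2, and the others are proved in the Supplement.

**Theorem 3 (Exactness and gaps).** *Let $P=0$.*

1. *On a homogeneous model, $\mu_{EP}=\mu$ for every $n$, $x^\star$, grouping and fixed-point.*
2. *For $d=1$, the homogeneous models are the Gaussian and Gamma models. On every other model, the error of the mean attains order $n^{-2}$.*
3. *For $d=2$, the homogeneous models are, up to equivalence and with $a,b>0$,*
$$
\frac{x^2+y^2}2,\quad \frac{x^2}2-a\log y,\quad -a\log x-b\log y,\quad -a\log\Big(y-\frac{x^2}2\Big),\quad \frac{x^2}{2y}-a\log y .\tag{5}
$$
*On every other model, the error of the mean attains order $n^{-3}$ for some sequence of groupings into four blocks.*
4. *There is a non-homogeneous model with $d=2$ on which the error of the mean is $O(n^{-3})$ for all data and groupings. Standard EP attains order $n^{-3}$ on it.*
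5. *For every $d$ there is an integer $k(d)$ with the following property. On each model of dimension $d$, the error of the mean either attains order $n^{-k(d)}$ for some sequence of groupings, or is $O(n^{-k})$ for every $k$.*

With $a=1/2$, the last model in (5) is that of normal data with unknown mean and variance, in natural parameters. Its posterior is skewed, and by (2) EP gets its covariance wrong, yet the EP mean is exact.

Part 4 shows that the one-dimensional alternative, $n^{-2}$ or exact, fails in the plane.

## 3 Conclusion

For exponential-family sites, the covariance rate of [2] cannot be improved on any non-Gaussian model. The rate for the mean can be improved for all data exactly when Mardia's skewness is constant. On such non-Gaussian models it becomes $n^{-3}$, and no better for almost every Gaussian prior.

Two questions about the flat prior remain open. For $d\ge3$, we know neither the best value of $k(d)$ nor whether exactness forces homogeneity. For $d=2$, our converse uses large blocks, and we have not proved it for standard EP alone.

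## References

[1] T. Minka. Expectation Propagation for approximate Bayesian inference. *UAI*, 2001.

[2] G. Dehaene and S. Barthelmé. Bounding errors of Expectation-Propagation. *NIPS*, 2015. arXiv:1601.02387.

[3] G. Dehaene and S. Barthelmé. Expectation Propagation in the large-data limit. arXiv:1503.08060.

[4] A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. arXiv:2301.02168.

[5] M. Opper, U. Paquet and O. Winther. Perturbative corrections for approximate inference in Gaussian latent variable models. *JMLR* 14, 2013.

[6] C. Margossian and L. Saul. Variational inference in location-scale families: exact recovery of the mean and correlation matrix. *AISTATS*, 2025.

[7] D. Marks, D. Paccagnan and M. van der Wilk. Symmetry guarantees statistic recovery in variational inference. arXiv:2604.18310.

[8] Q. Berthet, P. Bartlett, R. Elie and Y.-H. Wu. Statistical geometry of group actions: symmetry, transport, estimation. arXiv:2611.10111.

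[9] A. Vehtari et al. Expectation propagation as a way of life. arXiv:1412.4869.

[10] K. V. Mardia. Measures of multivariate skewness and kurtosis with applications. *Biometrika* 57, 1970.

[11] C. Borell. Convex measures on locally convex spaces. *Arkiv för Matematik* 12, 1974.

[12] M. Opper and O. Winther. Expectation consistent approximate inference. *JMLR* 6, 2005.

[13] J. Cornwall, R. Jackiw and E. Tomboulis. Effective action for composite operators. *Physical Review D* 10, 1974.

[14] H. Shima. *The Geometry of Hessian Structures*. World Scientific, 2007.

[15] R. Xu and M. Lei. Classification of Calabi hypersurfaces with parallel Fubini-Pick form. arXiv:2007.02614.

[16] E. Kolchin. *Differential Algebra and Algebraic Groups*. Academic Press, 1973.

---

# Supplementary information

## A Expanding the errors of EP

This section proves Theorem 1. We first show that all fixed-points lie in a small region. There, they are the critical points of an energy, which we expand in powers of $1/n$. The target is handled by the same computation, as the case of a single block. Sections A.1 and A.2 do not use the restriction $w_i\le n/2$.

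### A.1 Integration by parts

Write $h_i\propto\exp(-w_iU-V_i)$, where $V_i$ is the convex quadratic potential of the cavity. The density $h_i$ is log-concave, so it decays exponentially. It is continuous on $\mathbb R^d$, because $U$ blows up on $\partial\Omega$. On each line it is unimodal, and smooth where positive, hence absolutely continuous. Unimodality and exponential decay also make $|\nabla h_i|$ integrable against polynomials. So for every polynomial vector field $\xi$,
$$
w_iE_i[\xi\cdot\nabla U]+E_i[\xi\cdot\nabla V_i]=E_i[\operatorname{div}\xi].\tag{6}
$$

If $\xi$ is affine, then $\xi\cdot\nabla V_i$ is quadratic and has the same expectation under $h_i$ and $q$. Since $V_i=-\log q-Q_i$ up to a constant, that expectation is $\operatorname{div}\xi-E_q[\xi\cdot\nabla Q_i]$. Thus
$$
w_iE_i[\xi\cdot\nabla U]=E_q[\xi\cdot\nabla Q_i].
$$
Summing over $i$ and integrating by parts under $q$ gives (4).

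The target is itself the hybrid of a single block of size $n$, with the prior as its cavity. So (4) holds for $p$ too.

### A.2 Locating the fixed-points

**Lemma 4.** *Every fixed-point satisfies $\mu_{EP}=x^\star+O(n^{-1/2})$ and $n\Sigma_{EP}=H(x^\star)^{-1}+O(n^{-1/2})$.*

*Proof.* Write $m=\mu_{EP}$ and $\bar E=\sum_i\alpha_iE_i$. By convexity,
$$
(x-x^\star)\cdot\nabla U\ \ge\ U\ \ge\ c\min(|x-x^\star|^2,|x-x^\star|).
$$
The function $(x-x^\star)\cdot Px$ is bounded below. So (4) with $\xi=x-x^\star$ gives $\bar E[(x-x^\star)\cdot\nabla U]=O(1/n)$. Hence some hybrid has $E_i|x-x^\star|=O(n^{-1/2})$.

Borell's inequality [11] states that $E|X|^k\le c_k(E|X|)^k$ for every log-concave random vector $X$. It gives $E_i|x-x^\star|^2=O(1/n)$ for that hybrid. All hybrids share this second moment. Applying the inequality again, for all $i$ and each $k$,
$$
E_i|x-x^\star|^k+E_i|x-m|^k=O(n^{-k/2}).
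$$
This proves the first claim.

We next control $\nabla U$ far from $x^\star$. Let $\Omega$ contain the closed ball of radius $2\delta$ around $x^\star$. For $|y-x^\star|\le\delta$ and a unit vector $e$, convexity and $U\ge0$ give $U(y+\delta e)\ge\nabla U(x)\cdot(y+\delta e-x)$. Therefore
$$
\delta|\nabla U(x)|\le(x-y)\cdot\nabla U(x)+O(1).\tag{7}
$$
Taking $y=x^\star$ shows that $\bar E|\nabla U|=O(1)$. Eq. (6) with constant $\xi$ gives $\nabla V_i(m)=-w_iE_i\nabla U$, so $\sum_i|\nabla V_i(m)|=O(n)$.

Now use (6) with $\xi=|x-m|^4(x-m)$. Since $(x-m)\cdot\nabla V_i(x)\ge(x-m)\cdot\nabla V_i(m)$,
$$
w_iE_i[\xi\cdot\nabla U]\le O(n^{-2})+|\nabla V_i(m)|\,O(n^{-5/2}).
$$
Sum over the at most $n$ sites, divide by $n$, and apply (7) with $y=m$. This yields $\bar E[|x-m|^4|\nabla U|]=O(n^{-2})$.

Separating the cases $|x-x^\star|\le\delta$ and $|x-x^\star|>\delta$, we have on all of $\Omega$
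$$
|\nabla U-H(x^\star)(x-x^\star)|\,|x-m|\le O(1)\left(|x-x^\star|^2|x-m|+|x-m|^4|\nabla U|\right).
$$
The right side has $\bar E$-expectation $O(n^{-3/2})$. Finally, (4) gives $n\bar E[\nabla U\,(x-m)^T]+P\Sigma_{EP}=I$. Hence $nH(x^\star)\Sigma_{EP}=I+O(n^{-1/2})$. ∎

### A.3 The energy

Fix $x_0\in\Omega$ and use linear coordinates in which $H(x_0)=I$. For small $\delta$, cut off smoothly the difference between $\phi$ and its quadratic Taylor polynomial at $x_0$. This gives a model $\tilde\phi$ on $\mathbb R^d$ which equals $\phi$ for $|x-x_0|\le2\delta$, is quadratic for $|x-x_0|\ge3\delta$, and satisfies $\|\nabla^2\tilde\phi-I\|\le10^{-3}$.

By compactness it suffices to treat $|x^\star-x_0|\le\delta/2$. Set $\epsilon=n^{-1/2}$ and
$$
\mathcal K=\{(m,C):\ |m-x_0|\le\delta,\ \|C-I\|\le10^{-2}\}.
$$
By Lemma 4, $(\mu_{EP},n\Sigma_{EP})$ lies in the interior of $\mathcal K$ for large $n$.

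For $(m,C)\in\mathcal K$, let $y\sim\mathcal N(0,C)$ and $u(y)=(y,\ yy^T-C)$. With $\phi=+\infty$ outside $\Omega$, define
$$
r(y)=\epsilon^{-2}\big[\phi(m+\epsilon y)-\phi(m)-\epsilon\nabla\phi(m)\cdot y\big]-\tfrac12y^TH(m)y,
$$
$$
\Lambda(b)=\log E\,e^{-\alpha r+b\cdot u},\qquad \Psi(m,C;\alpha)=-\min_b\Lambda(b).
$$
The function $\Lambda$ is strictly convex. A tilde denotes the same objects built from $\tilde\phi$.

**Smoothness.** We have
$$
\tilde r=\int_0^1(1-t)\,y^T\big[\nabla^2\tilde\phi(m+t\epsilon y)-\nabla^2\tilde\phi(m)\big]y\,dt .
$$
So $|\tilde r|\le10^{-3}|y|^2$. Moreover $\tilde r$ is smooth in $(m,\epsilon)$ across $\epsilon=0$, with derivatives of polynomial growth in $y$. Hence $\tilde\Lambda$ is smooth in $(b,m,C,\alpha,\epsilon)$ for $|b|\le10^{-2}$ and $\alpha\in[0,1]$.

At $\epsilon=0$, the point $b=0$ is a nondegenerate minimum of $\tilde\Lambda$. For small $\epsilon$, the implicit function theorem gives a smooth minimizer $b=O(\epsilon)$. Thus $\tilde\Psi$ is smooth in $(m,C,\alpha,\epsilon)$.

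**Removing the cutoff.** Let $0<\alpha\le1/2$ and $|b|\le10^{-2}$. The integrands defining $\Lambda$ and $\tilde\Lambda$ agree for $|\epsilon y|\le\delta$. By convexity, $r$ and $\tilde r$ are at least $-\frac12y^TH(m)y$. So both integrands, including the Gaussian density, are $O(e^{-|y|^2/8})$.

In the variable $x=m+\epsilon y$, each integrand is $e^{-\alpha n\phi(x)}$ or $e^{-\alpha n\tilde\phi(x)}$ times the exponential of a quadratic. Only this quadratic depends on $(b,m,C)$, so differentiation produces factors of polynomial growth in $n$ and $x$. Therefore $\Lambda-\tilde\Lambda$, and each of its derivatives in $(b,m,C)$, is exponentially small in $n$.

By the implicit function theorem, $\Lambda$ has a smooth minimizer exponentially close to that of $\tilde\Lambda$. The difference $\Psi-\tilde\Psi$ and its derivatives in $(m,C)$ are exponentially small as well.

**Fixed-points are critical points.** Define $\mathcal E(m,C)=nU(m)+L(m,C)$, where
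$$
L=\tfrac12m^TPm+\tfrac1{2n}\operatorname{tr}(PC)+\tfrac12\operatorname{tr}(H(m)C)-\tfrac12\log\det C+\sum_i\Psi(m,C;\alpha_i).
$$
This is the EP energy of [1, 12]. Note that $L$ does not depend on $x^\star$.

To identify its critical points, let $\eta$ be the expectation of $(x,xx^T)$ under $q=\mathcal N(m,C/n)$. Put
$$
F_i(\eta)=\sup_\lambda\Big[\lambda\cdot\eta-\log\int f_i\,e^{\lambda\cdot(x,xx^T)}dx\Big],
$$
and define $F_0$ in the same way with $f_0=1$. The gradient of $F_0$ is the natural parameter $\lambda_q$ of $q$. The gradient of $F_i$ is the unique cavity parameter $\lambda_i$ whose hybrid has moments $\eta$. It corresponds to the minimizer $b$ above.

The substitution $x=m+\epsilon y$ gives
$$
F_i-F_0=w_iU(m)+\tfrac{\alpha_i}2\operatorname{tr}(H(m)C)+\Psi(m,C;\alpha_i).
$$
So, up to a constant, $\mathcal E=E_q[\frac12x^TPx]+F_0+\sum_i(F_i-F_0)$. Its gradient in $\eta$ vanishes exactly when
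$$
\lambda_q=\lambda_{\rm prior}+\sum_i(\lambda_q-\lambda_i),
$$
which is the fixed-point equation. The cavities are log-concave, since their precision in the variable $y$ is $C^{-1}-\alpha_iH(m)+O(\epsilon)\succ0$.

For the target, replacing $\phi$ by $\tilde\phi$ changes $\mu$ and $\Sigma$ by exponentially small amounts. After this replacement, Lemma 4 and the same argument show that $(\mu,n\Sigma)$ is a critical point of $\tilde{\mathcal E}$ with the single weight $\alpha=1$. In the expansions below, the target therefore corresponds to all $s_k=1$.

### A.4 Expanding the energy

The function $\tilde\Psi$ vanishes at $\alpha=0$ and at $\epsilon=0$. It is even in $\epsilon$, by the substitution $y\to-y$. So for each $N$,
$$
\tilde\Psi=\sum_{j=1}^N\epsilon^{2j}\Psi_j+O(\alpha\epsilon^{2N+2}),
$$
and this expansion can be differentiated in $(m,C)$.

The Taylor coefficients of $\tilde\Lambda$ at $(b,\epsilon)=0$ are Gaussian cumulants of polynomials. The inverse of its Hessian in $b$ at that point is polynomial in $C^{-1}$. Hence each $\Psi_j$ is a universal polynomial in $\alpha$, $C$, $C^{-1}$ and the derivatives of $\phi$ at $m$.

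Since $\sum_i\alpha_i=1$, summing over sites gives, uniformly over groupings,
$$
L=\sum_{j=0}^Nn^{-j}L_j+O(n^{-N-1}),\qquad L_0=\tfrac12m^TPm+\tfrac12\operatorname{tr}(HC)-\tfrac12\log\det C .
$$
Each $L_j$ is affine in finitely many of the $s_k$.

We now compute $L_1$ and $L_2$. In the rest of this subsection, all contractions and the Laplacian $\Delta$ are taken in coordinates where $C=I$.

Let $\Pi$ be the Gaussian $L^2$ projection onto Hermite degrees one and two, and let $\bar r=\tilde r-E\tilde r-\Pi\tilde r$. With $\mathrm{He}_k$ the Hermite tensors,
$$
E\tilde r=\frac{\epsilon^2}8\Delta^2\phi+\frac{\epsilon^4}{48}\Delta^3\phi+O(\epsilon^6),
$$
$$
\bar r=\frac\epsilon6\Big(T+\frac{\epsilon^2}2\Delta T\Big)\cdot\mathrm{He}_3+\frac{\epsilon^2}{24}S\cdot\mathrm{He}_4+\frac{\epsilon^3}{120}\nabla^5\phi\cdot\mathrm{He}_5+O(\epsilon^4).
$$

Put $Q=b\cdot u-\alpha\Pi\tilde r$. Since $\Pi\bar r=0$, the equation $\partial_b\tilde\Lambda=0$ gives $Q=-\frac{\alpha^2}2\Pi(\bar r^2)+O(\epsilon^3)$. Up to order $\epsilon^4$, the terms of $\tilde\Lambda$ involving $Q$ are $\frac12EQ^2+\frac{\alpha^2}2E[\bar r^2Q]$. Therefore
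$$
\tilde\Psi=\alpha E\tilde r-\frac{\alpha^2}2E\bar r^2+\frac{\alpha^3}6E\bar r^3-\frac{\alpha^4}{24}\operatorname{cum}_4(\bar r)+\frac{\alpha^4}8\|\Pi(\bar r^2)\|^2+O(\epsilon^5).
$$
Wick's formula gives, up to $O(\epsilon^5)$,
$$
\begin{aligned}
E\bar r^2&=\tfrac{\epsilon^2}6|T|^2+\epsilon^4\left(\tfrac16T\cdot\Delta T+\tfrac1{24}|S|^2\right), &
E\bar r^3&=\tfrac34\epsilon^4\,T_{abk}T_{cfk}S_{abcf},\\
\operatorname{cum}_4(\bar r)&=\epsilon^4\left(24I_4+\tfrac32|R|^2\right), &
\|\Pi(\bar r^2)\|^2&=\tfrac12\epsilon^4|R|^2 .
\end{aligned}
$$
For the fourth cumulant, four cubic vertices without self-contractions have $1296$ pairings that form a tetrahedron and $1944$ other connected pairings. The latter each give $|R|^2$, and the total is divided by $6^4$. For the last formula, $\Pi(\bar r^2)=\frac{\epsilon^2}2R\cdot\mathrm{He}_2+O(\epsilon^3)$.

The two terms in $|R|^2$ cancel, as they do in the effective action of [13]. We obtain
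$$
L_1=\tfrac12\operatorname{tr}P+\tfrac18\Delta^2\phi-\tfrac{s_2}{12}|T|^2,
$$
$$
L_2=\tfrac1{48}\Delta^3\phi-s_2\left(\tfrac1{12}T\cdot\Delta T+\tfrac1{48}|S|^2\right)-s_3I_3-s_4I_4 .
$$

### A.5 Solving for the fixed-point

For large $n$, $L$ is strictly convex in $C$ on $\mathcal K$. It has a unique critical point $C(m)=H(m)^{-1}+O(1/n)$. The implicit function theorem gives an expansion, which can be differentiated in $m$:
$$
\ell(m;s):=L(m,C(m))=\sum_{j=0}^Nn^{-j}\ell_j(m;s)+O(n^{-N-1}).
$$
Here $\ell_0$ does not depend on $s$. For $j\ge1$, $\ell_j$ is a universal polynomial in $s$, $P$, $H^{-1}$ and the derivatives of $\phi$. Its form is the same in all linear coordinates.

In a basis orthonormal for $H(m)$, write $C=I+X$ and $S^\circ_{ab}=S_{abjj}$. Then
$$
L_0=L_0|_{X=0}+\tfrac14|X|^2+O(|X|^3),\qquad \nabla_CL_1|_{X=0}=\tfrac14(2P+S^\circ-s_2R).
$$
Minimizing over $X$ gives
$$
X=-\frac{2P+S^\circ-s_2R}{2n}+O(n^{-2}),\tag{8}
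$$
$$
\ell_1=L_1|_{X=0},\qquad\ell_2=L_2|_{X=0}-\tfrac1{16}|2P+S^\circ-s_2R|^2 .
$$
Set $D_j=\ell_j(\cdot\,;s)-\ell_j(\cdot\,;1)$. Substituting the formulas for $L_1$ and $L_2$,
$$
D_1=\tfrac1{12}(1-s_2)\kappa,\qquad D_2=G .
$$

The remaining critical-point equation is
$$
n(\nabla\phi(m)-\bar t)+\nabla\ell(m;s)=0 .
$$
For large $n$, the function $nU+\ell$ is strictly convex on $|m-x_0|\le\delta$. It has exactly one critical point there, and this point is $x^\star+O(1/n)$. With Lemma 4, this proves existence and uniqueness of the fixed-point.

Subtract the equations for $\mu$ and $\mu_{EP}$. Up to an exponentially small error,
$$
\big(nH(x^\star)+O(1)\big)(\mu-\mu_{EP})=\nabla\ell(\mu_{EP};s)-\nabla\ell(\mu_{EP};1).
$$
Consequently, if $D_1,\dots,D_{j-1}$ are constant in $m$, then
$$
\mu-\mu_{EP}=n^{-j-1}H^{-1}\nabla D_j(x^\star)+O(n^{-j-2}).\tag{9}
$$
The cases $j=1$ and $j=2$ are (1) and (3). Eq. (2) follows from (8), because $\mu-\mu_{EP}=O(n^{-2})$. This proves Theorem 1. ∎

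## B The flat prior

This section proves parts 3 to 5 of Theorem 3. We will use the following observation twice.

On the simplex $\alpha_1+\dots+\alpha_K=1$, the power sums $s_2,\dots,s_K$ are local coordinates wherever the $\alpha_i$ are distinct, by the Vandermonde determinant. So for $K\ge4$, a nonzero polynomial in $s_2,\dots,s_K$ is nonzero at some point with all $\alpha_i\in(0,1/2)$. Blocks of sizes $\alpha_in+O(1)$ realize that point up to $O(1/n)$. Combining this with (9):

> **(∗)** If $j$ is the first index for which $\nabla D_j$ is not identically zero in $(m,s)$, then the error of the mean attains order $n^{-j-1}$ for some sequence of groupings. Four blocks suffice when $j\le2$.

### B.1 Dimension two

The models in (5) are homogeneous. For the first three, use translations of the Gaussian coordinates and dilations of the others. For the fourth, use the fields $(1,x)$ and $(x,2y)$. For the fifth, use $(y,0)$ and $(x,2y)$.

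The polynomials $1-s_2$, $1-s_2^2$, $1-s_3$, $1-s_4$ are linearly independent. So $\nabla D_1$ and $\nabla D_2$ vanish identically only if $\kappa$ and all the $I_j$ are constant. By (∗) and part 1, part 3 reduces to the next proposition.

Homogeneous Hessian structures are classical [14], and a related classification, for parallel cubic form, is given in [15]. What we need is that the few invariants appearing in the error of EP suffice to detect homogeneity.

**Proposition 5.** *If $d=2$ and $\kappa,I_2,I_3,I_4$ are constant, the model is equivalent to one in (5).*

*Proof.* We find a moving frame in which $T$ is constant, show that its derivatives have constant coefficients, and then identify the frame. We may assume $\kappa>0$.

*Step 1: $T$ is constant in a suitable frame.* Given an orthonormal basis, let $\zeta=(e_1-ie_2)/\sqrt2$, $A=T(\zeta,\zeta,\bar\zeta)$ and $B=T(\zeta,\zeta,\zeta)$. Let $T_a$ be the matrix $(T_{abc})_{bc}$. Expanding the contractions gives
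$$
\kappa=6|A|^2+2|B|^2,\qquad 16I_2=\tfrac12\kappa^2+8|A^2+B\bar A|^2,
$$
$$
16I_2-24I_4=\big|[T_1,T_2]\big|^2=2\big(|A|^2-|B|^2\big)^2 .
$$
By continuity, $|A|$, $|B|$ and $\operatorname{Re}(B\bar A^3)$ are constant.

Rotations act by $(A,B)\mapsto(e^{i\theta}A,e^{3i\theta}B)$, and a reflection acts by conjugation. So $T$ stays in a single $O(2)$-orbit. Its stabilizer is finite. Near any point we can therefore choose a smooth orthonormal frame $(e_1,e_2)$ in which all $T_{abc}$ are constant.

*Step 2: the frame has constant coefficients.* Write the ordinary directional derivatives of the frame as $\partial_{e_a}e_b=\sum_c(\Gamma_a)_{cb}e_c$. Differentiating $H(e_b,e_c)=\delta_{bc}$ gives
$$
\Gamma_a=\omega_aJ-\tfrac12T_a,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},
$$
for some functions $\omega_1,\omega_2$. Differentiating the constants $T(e_b,e_c,e_f)$ gives
$$
S_{abcf}=-\omega_a\dot T_{bcf}+\tfrac12\big(T_{abk}T_{kcf}+T_{ack}T_{kbf}+T_{afk}T_{kbc}\big).\tag{10}
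$$
Here $\dot T$ is the symmetric tensor with $\dot T(v,v,v)=3T(Jv,v,v)$. It is the angular derivative of $T$ on the unit circle, so it is nonzero. Both $S$ and the bracket in (10) are fully symmetric. Hence
$$
\omega_1\dot T_{2cf}=\omega_2\dot T_{1cf}.\tag{11}
$$

If $\omega$ vanishes identically, the $\Gamma_a$ are constant. Otherwise, rotate the frame by a constant angle so that $\omega_1\ne0$ and $\omega_2=0$ at some point. By (11), the only nonzero component of $\dot T$ is $\dot T_{111}=:3\tau$. Using (11) again, $\omega_2=0$ throughout the neighbourhood.

On the unit circle, $T$ is odd under $v\to-v$ and has angular derivative $3\tau\cos^3\theta$. So it equals $3\tau\cos^2\theta\sin\theta+2\tau\sin^3\theta$, that is,
$$
T_{111}=T_{122}=0,\qquad T_{112}=\tau,\qquad T_{222}=2\tau .
$$
Eq. (10) now gives $8I_3=3\tau^3\omega_1+\text{constant}$. Thus $\omega_1$ is constant, and so are the $\Gamma_a$.

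*Step 3: the possible coefficients.* We have $[e_1,e_2]=-\omega_1e_1-\omega_2e_2$. Applying this identity to the frame itself gives
$$
[\Gamma_1,\Gamma_2]=-\omega_1\Gamma_1-\omega_2\Gamma_2.\tag{12}
$$

If $\omega=0$, then $T_1$ and $T_2$ commute. After a constant rotation, only $T_{111}$ and $T_{222}$ can be nonzero. These coefficients are realized by a sum of two one-dimensional models. For a component equal to $0$, take $x^2/2$ with frame $\partial_x$. For a component equal to $t\neq0$, take $-4t^{-2}\log x$ with frame $-\frac t2x\,\partial_x$.

In the other case,
$$
\Gamma_1=\begin{pmatrix}0&-\omega_1-\tau/2\\ \omega_1-\tau/2&0\end{pmatrix},\qquad \Gamma_2=\begin{pmatrix}-\tau/2&0\\0&-\tau\end{pmatrix},
$$
and (12) reads $\omega_1=\pm\tau/2$. With $a=\tau^{-2}$, direct differentiation shows that both signs are realized:

- $\omega_1=-\tau/2$ by $-a\log z$, where $z=y-x^2/2$, with $e_1=\tau\sqrt z\,(1,x)$ and $e_2=-\tau z\,(0,1)$;
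- $\omega_1=\tau/2$ by $x^2/(2y)-a\log y$, with $e_1=\sqrt y\,(1,0)$ and $e_2=-\tau(x,y)$.

*Step 4: the coefficients determine the model.* Along a line with direction $v$, the matrix $Z=(e_1\ e_2)$ solves the differential equation $Z'=Z\sum_a(Z^{-1}v)_a\Gamma_a$. So the $\Gamma_a$ and the frame at one point determine $Z$ nearby, and with it $H=(ZZ^T)^{-1}$.

An affine change of variable matches the base point and its frame with those of the corresponding model in Step 3. Hence $\phi$ is locally equivalent to a model in (5). In particular, $\phi$ is real-analytic.

It follows that $\phi$ agrees with a single model $\phi_0$, equivalent to one in (5), on the convex intersection of their domains. Both functions blow up on the boundaries of their own domains, so the domains coincide. ∎

### B.2 A non-homogeneous model with error $n^{-3}$

We interpolate between two homogeneous models while keeping $\kappa=7$. For $0\le\rho<1$, let
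$$
\nu(\rho)=\tfrac12\sqrt{7-3\rho^2},\qquad g(\rho)=\exp\int_0^\rho\frac{dt}{\nu(t)-t},\qquad \sigma=\rho\,g .
$$
The function $\nu(t)-t$ is positive on $[0,1)$ and has a simple zero at $1$. So $g$ maps $(0,1)$ diffeomorphically onto $(1,\infty)$, and $d\sigma/dg=\nu$.

We have $\sigma\sim\nu(0)(g-1)$ as $g\to1$, and $\sigma\sim g$ as $g\to\infty$. Hence
$$
z(g)=-\int_g^\infty\frac{dg'}{\sigma(g')^2}
$$
maps $(1,\infty)$ onto $(-\infty,0)$. Define $F$ on $(-\infty,0)$ by $F'(z)=g$. Then $F''=\sigma^2$. Also $F\to\infty$ as $z\to0$, because $dF=g\,dg/\sigma^2$. Set
$$
\phi(x,y)=F(y+x^2/2),\qquad\Omega=\{y+x^2/2<0\}.
$$
Its Hessian is $g\,dx^2+\sigma^2(dy+x\,dx)^2$, so $\phi$ is a model.

The affine maps $(x,y)\mapsto(x+t,\ y-tx-t^2/2)$ preserve $\phi$. We may therefore compute all invariants at $x=0$, in the orthonormal basis $(g^{-1/2}\partial_x,\ \sigma^{-1}\partial_y)$.

Put $c_j=F^{(j)}/\sigma^j$. Differentiating gives
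$$
c_2=1,\qquad c_{j+1}=\rho(\nu-\rho)\frac{dc_j}{d\rho}+j\nu c_j .
$$
So each $c_j$ extends smoothly to $\rho\in[0,1]$, and $c_j=(j-1)!\,\nu^{j-2}$ at both endpoints.

In our basis, derivatives of odd order in $x$ vanish. For $i+j\ge2$, the derivative of order $2i$ in $x$ and $j$ in $y$ equals $(2i-1)!!\,\rho^ic_{i+j}$. In particular,
$$
\kappa=c_3^2+3\rho^2=4\nu^2+3\rho^2=7 .
$$
By Theorem 1, the error of the mean is $O(n^{-3})$ for all data and groupings.

The $I_j$ are continuous functions of $\rho\in[0,1]$. At $\rho=0$ only the pure $y$-derivatives $2\nu$, $6\nu^2$, $24\nu^3$ remain, with $\nu^2=7/4$. This gives
$$
(I_1,I_2,I_3,I_4)=\tfrac{49}{16}\left(\tfrac74,\ 1,\ -3,\ \tfrac23\right),\qquad\textstyle\sum_jI_j=\frac{245}{192}.
$$
At $\rho=1$ the nonzero derivatives of orders three to five are
$$
(T_{112},T_{222})=(1,2),\quad(S_{1111},S_{1122},S_{2222})=(3,2,6),\quad(\phi_{11112},\phi_{11222},\phi_{22222})=(6,6,24).
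$$
This gives
$$
(I_1,I_2,I_3,I_4)=\left(\tfrac{51}{16},\ \tfrac{29}{16},\ -\tfrac{43}8,\ \tfrac98\right),\qquad\textstyle\sum_jI_j=\frac34 .
$$
So $\sum_jI_j$ is not constant on $\Omega$. By (3), standard EP attains order $n^{-3}$. By part 1 of Theorem 3, the model is not homogeneous. This proves part 4. ∎

### B.3 A gap in every dimension

Let $\mathcal R$ be the ring of real polynomials in the partial derivatives of one unknown function of $d$ variables. The Ritt–Raudenbush basis theorem [16, Chapter III] states that every increasing chain of radical ideals of $\mathcal R$, each closed under differentiation, is eventually constant.

View $\nabla D_j$ as a polynomial in $s$. By section A.5, each of its coefficients becomes an element of $\mathcal R$ after multiplication by a power of $\det H$. These elements depend only on $d$ and $j$.

Let $\mathcal I_N$ be the smallest radical ideal that is closed under differentiation and contains these elements for all $j\le N$. By the basis theorem, the chain $(\mathcal I_N)$ is constant from some index $N(d)$ on. Set $k(d)=N(d)+1$.

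For a given model, the elements of $\mathcal R$ that vanish identically on $\phi$ form a radical ideal closed under differentiation. So if $\nabla D_j\equiv0$ for all $j\le N(d)$, then $\nabla D_j\equiv0$ for every $j$. By (9), the error is then $O(n^{-k})$ for every $k$.

Otherwise, (∗) shows that the error attains order $n^{-k(d)}$ for some sequence of groupings. This proves part 5. ∎
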